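\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{asmp}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Proof of Linear Convergence for\\ Multi-Observation Inverse Optimal Transport}
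\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-Observation Inverse Optimal Transport (M-IOT) fits one cost matrix to several observed transport plans. Bao, Li and Sun solve this problem by Block Coordinate Descent with Anderson-type Extrapolation (BCDwAE), and prove that the objective values converge Q-linearly and the iterates R-linearly. We give a short, self-contained proof of their theorem. The extrapolated iterate is compared with a convex combination of the current point and its block update, and all errors are measured by the decrease that the block update achieves. The argument never leaves the initial sublevel set, so no preliminary localization of the iterates is needed. It uses neither linear regularity theorems nor subdifferential calculus. It covers the whole original parameter range with a rate at least as good, and it shows that the smallness condition on the mixing factor can be dropped.
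\end{abstract}

\section{Introduction}

Inverse Optimal Transport (IOT) asks for a cost under which an observed matching is optimal \cite{StuartWolfram}. With entropic regularization, this estimation problem becomes a convex program in the cost and the dual potentials \cite{DGS}. Bao, Li and Sun \cite{BLS} recently extended the program to several observations that share one cost. They solve the resulting M-IOT model by the BCDwAE algorithm, and their main result \cite[Theorem~5.10]{BLS} is its linear convergence.

Two lines of work lie behind that result. On the side of block methods, Carlier, Dupuy, Galichon and Sun \cite{SISTA} alternate Sinkhorn updates with a proximal gradient step for the cost, and obtain a linear rate when the normalized minimizer is unique. An abstract version of their argument appears in \cite{Bifronte}. On the side of extrapolation, Anderson's method \cite{Anderson} can fail to converge even for smooth strongly convex objectives \cite{MaiJohansson,Quartz}. Wei, Bao and Liu \cite{WBL} stabilize it by damping and regularization, and BCDwAE applies their scheme to the block iteration.

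The only proof of linear convergence of BCDwAE that we know is the one in \cite{BLS}. It applies the descent lemma to the full extrapolated step. For this purpose it first builds an enlargement of the initial sublevel set that contains all trial points, by bounding each block update in turn. It then derives quadratic growth from bounded linear regularity \cite{BBL}, passes to a subgradient Polyak--\L{}ojasiewicz inequality \cite{Liao}, and relates the objective gap to the residual by a further Taylor expansion. The quadratic term of the descent lemma forces the mixing factor $\beta$ to be small.

We avoid expanding along the full step. If one block sweep takes $z$ to $z^+$ and lowers the objective by $\Delta$, then convexity alone shows that $y=(1-\beta)z+\beta z^+$ lowers it by at least $\beta\Delta$. With damping parameter $\alpha$, the next iterate is within $O(\alpha\beta\sqrt\Delta)$ of $y$, and the objective has slope $O(\sqrt\Delta)$ on the current sublevel set. The move from $y$ to the next iterate therefore costs $O(\alpha\beta\Delta)$, which is less than the gain when $\alpha$ is small. This one comparison gives the linear rate and also keeps the iterate in the sublevel set, for every $\beta\in(0,1]$.

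Two preparatory statements are needed, and both are proved in full. Proposition~\ref{prop:constants} provides the constants on the initial sublevel set. It obtains quadratic growth from a single convex combination, a device familiar from Robinson's error bound \cite{Robinson}. Lemma~\ref{lem:sweep} contains the standard estimates for one sweep, as in \cite{SISTA,BLS}. Our contribution is the comparison above, carried out in Theorem~\ref{thm:main}. It is in the spirit of the analysis of gradient methods with relative errors \cite{Polyak,UV}. Corollary~\ref{cor:BLS} recovers the theorem of \cite{BLS} with its original constants.

\section{Notations and Preliminaries}\label{sec:prelim}

This section fixes notation, mostly that of \cite{BLS}, and records two elementary facts. Vectors carry the Euclidean norm, and cost matrices are treated as vectors. For a nonempty closed convex set $\cD$, we write $\Proj_\cD$ for the projection onto it, $\ri(\cD)$ for its relative interior, $R_\cD$ for its recession cone, and $L_\cD=R_\cD\cap(-R_\cD)$ for its lineality space.

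First, if $\cD$ is unbounded then it contains a half-line, and the direction of any half-line in $\cD$ belongs to $R_\cD$ \cite[Theorems~8.3 and~8.4]{Rockafellar}.

Second, let $f$ be convex and continuous, let $f(p)\le\ell$, and let $x$ be the last point of the segment from $p$ to $p'$ at which $f\le\ell$. Then
\begin{equation}\label{eq:last}
f\le\ell\ \text{ on }[p,x],\qquad\text{and}\qquad f(x)<\ell\ \Longrightarrow\ x=p'.
\end{equation}
The first assertion holds by convexity and the second by continuity.

\section{Problem Formulation}

We recall the convex form of M-IOT from \cite{BLS}. The data are plans $\hat X^1,\dots,\hat X^K\in\R^{n\times n}$, a parameter $\gamma>0$, and a set $\cC\subseteq\R^{n\times n}$ of admissible costs. The variable $z=(u,v,C)$ consists of potentials $u,v\in(\R^n)^K$ and a cost $C$, and ranges over $\cZ:=(\R^n)^{2K}\times\cC$. With $(Az)_{lij}:=u_i^l+v_j^l-C_{ij}$, the problem is
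\begin{equation}\label{eq:problem}
\min_{z\in\cZ}\ J(z):=g(Az),\qquad
g(y):=\sum_{l,i,j}\bigl(\gamma e^{y_{lij}/\gamma}-\hat X^l_{ij}\,y_{lij}\bigr).
\end{equation}
Let $J^*$ be the optimal value and $\cZ^*$ the solution set. Our standing hypothesis is \cite[Assumption~5.1]{BLS}.

\begin{asmp}\label{asmp}
\begin{enumerate}
\item[(1)] Every entry of every $\hat X^l$ is positive.
\item[(2)] $\cC$ is a nonempty closed convex set, and $\cN:=R_\cZ\cap\ker A$ is contained in $L_\cZ$.
\item[(3)] For some $z^*\in\cZ^*$, the affine space $z^*+\ker A$ meets $\ri(\cZ)$.
\end{enumerate}
\end{asmp}

Fix a starting point $z^0\in\cZ$, and put
\[
V:=J-J^*,\qquad \cS_0:=\{z\in\cZ:J(z)\le J(z^0)\},\qquad \cT:=\operatorname{span}(\cZ-\cZ).
\]
The set $\cS_0$ is closed and convex, and it contains $\cZ^*$.

\section{Curvature and Growth around the Solution Set}

In this section we obtain the three constants of the analysis. They are needed only on $\cS_0$ and do not depend on the parameters of the algorithm.

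\begin{proposition}\label{prop:constants}
There are $L,\kappa,\sigma>0$ such that the following hold on $\cS_0$:
\begin{enumerate}
\item[(a)] $\nabla J$ is $L$-Lipschitz;
\item[(b)] $J$ is $\kappa$-strongly convex in $u$ for fixed $(v,C)$, and in $v$ for fixed $(u,C)$;
\item[(c)] $V(z)\ge\frac\sigma2\dist(z,\cZ^*)^2$.
\end{enumerate}
Any constants with these properties satisfy
\begin{equation}\label{eq:slope}
|\langle\nabla J(z),h\rangle|\le L\sqrt{2V(z)/\sigma}\,\|h\|\qquad(z\in\cS_0,\ h\in\cT).
\end{equation}
\end{proposition}

\begin{proof}
By Assumption~\ref{asmp}(1), each summand of $g$ tends to $+\infty$ as its variable tends to $\pm\infty$. Hence the convex set $A\cS_0$ is bounded, and on it the matrix $\nabla^2g(y)=\gamma^{-1}\diag(e^{y/\gamma})$ lies between $d_-I$ and $d_+I$ for some $d_\pm>0$. If $h$ is supported on the $u$-block or on the $v$-block, then $\|Ah\|^2=n\|h\|^2$. So (a) and (b) hold with $L=d_+\|A\|^2$ and $\kappa=nd_-$.

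Assumption~\ref{asmp}(3) provides a minimizer $\bar z\in\ri(\cZ)$. Thus $\nabla J(\bar z)\perp\cT$, and Taylor's formula gives
\begin{equation}\label{eq:image}
V(z)\ge\tfrac12d_-\|A(z-\bar z)\|^2\qquad(z\in\cS_0).
\end{equation}

By Assumption~\ref{asmp}(2), $\cN$ is the subspace $L_\cZ\cap\ker A$. Translations along it preserve $\cZ$ and $J$, so it suffices to prove (c) on $\cS_0\cap\cN^\perp$. This set is bounded. Otherwise it would contain a half-line, whose direction would lie in $R_\cZ$, in $\ker A$ (as $A\cS_0$ is bounded) and in $\cN^\perp$, which is impossible. Choose $D$ with $\|z-\bar z\|+1\le D$ on $\cS_0\cap\cN^\perp$.

The linear surjection $A:\cT\to A\cT$ is open and $\bar z\in\ri(\cZ)$. So there is $\rho>0$ such that every vector of $A\cT$ of norm $\rho$ equals $A(z'-\bar z)$ for some $z'\in\cZ$ with $\|z'-\bar z\|\le1$. Let $z\in\cS_0\cap\cN^\perp$ and $t:=\|A(z-\bar z)\|/\rho$. If $t=0$, then $z$ is optimal. If $t>0$, take such a $z'$ with $A(z'-\bar z)=-A(z-\bar z)/t$. The point $(z+tz')/(1+t)$ is feasible and has image $A\bar z$, so it is optimal. Therefore
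\[
\dist(z,\cZ^*)\le t\|z-z'\|\le Dt,
\]
and \eqref{eq:image} yields (c) with $\sigma=d_-\rho^2/D^2$.

For \eqref{eq:slope} we argue as in \cite[Lemma~5.9]{BLS}. Let $p:=\Proj_{\cZ^*}(z)$. By \eqref{eq:image}, $Ap=A\bar z$, so $\nabla J(p)=\nabla J(\bar z)\perp\cT$. Then (a) gives $|\langle\nabla J(z),h\rangle|\le L\|z-p\|\,\|h\|$, and (c) gives $\|z-p\|\le\sqrt{2V(z)/\sigma}$.
\end{proof}

\section{The BCDwAE Algorithm}

We now describe the iteration of \cite{BLS} and prove that it converges linearly.

\subsection{Algorithm Description}

For a step size $\eta>0$, one sweep sends $z=(u,v,C)\in\cZ$ to $z^+=(u^+,v^+,C^+)\in\cZ$, where
\begin{equation}\label{eq:sweep}
\begin{aligned}
u^+&=\argmin J(\cdot,v,C), & z_u&:=(u^+,v,C),\\
v^+&=\argmin J(u^+,\cdot,C), & z_v&:=(u^+,v^+,C),\\
C^+&=\Proj_\cC\bigl(C-\eta\nabla_CJ(z_v)\bigr).
\end{aligned}
\end{equation}
The first two updates are the Sinkhorn row and column scalings. At iteration $k$, let $r^k:=(z^k)^+-z^k$. For a memory depth $m$, let $R^k$ and $Z^k$ be the matrices with columns $r^{i+1}-r^i$ and $z^{i+1}-z^i$, respectively, for $\max\{0,k-m\}\le i<k$. Given a damping parameter $\alpha$, a mixing factor $\beta$ and a regularization parameter $\delta>0$, the algorithm sets
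\begin{align}
\Gamma_k&\in\argmin_\Gamma\ \|r^k-R^k\Gamma\|^2+\delta\|Z^k\Gamma\|^2,\label{eq:ls}\\
z^{k+1}&=\Proj_\cZ\bigl(z^k+\beta r^k-\alpha(Z^k+\beta R^k)\Gamma_k\bigr).\label{eq:update}
\end{align}
The term containing $\Gamma_k$ is zero when the history is empty. We study the infinite sequence generated without a stopping test.

\subsection{Convergence Analysis}

Let $L,\kappa,\sigma>0$ be \emph{any} constants satisfying (a)--(c) of Proposition~\ref{prop:constants} on $\cS_0$, and let $0<\eta<2/L$. Define
\[
c_1:=\min\Bigl\{\frac\kappa2,\ \frac1\eta-\frac L2\Bigr\},\qquad
b:=3L+\frac1\eta,\qquad
M:=c_1+\frac{2b^2}{\sigma}.
\]
The next lemma says that the decrease achieved by a sweep controls both its length and the objective gap. The estimates are those of \cite[Section~3.3]{SISTA} and \cite[Lemmas~5.5, 5.6 and~5.8]{BLS}. The sweep is kept inside $\cS_0$ by \eqref{eq:last}, where \cite{SISTA} truncates the objective.

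\begin{lemma}\label{lem:sweep}
Let $z\in\cS_0$, $r:=z^+-z$ and $\Delta:=J(z)-J(z^+)$. Then
\[
\|r\|^2\le\Delta/c_1\qquad\text{and}\qquad V(z)\le M\Delta/c_1.
\]
\end{lemma}

\begin{proof}
Write $r=(r_u,r_v,r_C)$ and $\xi:=\bigl(0,0,\nabla_CJ(z_v)+r_C/\eta\bigr)$. The projection in \eqref{eq:sweep} is characterized by
\begin{equation}\label{eq:vi}
\langle\xi,z^+-p\rangle\le0\qquad(p\in\cZ).
\end{equation}

The two exact minimizations stay in $\cS_0$. By (b), they lower $J$ by at least $\frac\kappa2\|r_u\|^2$ and $\frac\kappa2\|r_v\|^2$. If $r_C=0$, this proves the first inequality. Otherwise, let $x=z_v+t(z^+-z_v)$ be the last point of $[z_v,z^+]$ in $\cS_0$. Taking $p=z_v$ in \eqref{eq:vi} gives $\langle\nabla_CJ(z_v),r_C\rangle\le-\|r_C\|^2/\eta<0$. Hence $t>0$, and (a), applied on $[z_v,x]$, yields
\[
J(x)\le J(z_v)-t\Bigl(\frac1\eta-\frac{Lt}2\Bigr)\|r_C\|^2<J(z^0).
\]
By \eqref{eq:last}, $t=1$. Adding the three decreases gives $\Delta\ge c_1\|r\|^2$. In particular, $z^+\in\cS_0$.

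Since $\nabla_uJ(z_u)=0$ and $\nabla_vJ(z_v)=0$, property (a) bounds the norms of the three blocks of $\nabla J(z^+)-\xi$ by $L\|r\|$, $L\|r\|$ and $(L+1/\eta)\|r\|$. With $p:=\Proj_{\cZ^*}(z^+)$, convexity, \eqref{eq:vi} and (c) give
\[
V(z^+)\le\langle\nabla J(z^+)-\xi,\ z^+-p\rangle\le b\|r\|\sqrt{2V(z^+)/\sigma}.
\]
Thus $V(z)=\Delta+V(z^+)\le\Delta+2b^2\|r\|^2/\sigma\le M\Delta/c_1$.
\end{proof}

We are ready for the main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{asmp} hold, and let $L,\kappa,\sigma,\eta$ be as above. Suppose that $0<\beta\le1$, that $\delta^{-1}\le c_2\beta^2$ for a constant $c_2>0$, and that
\[
0\le\alpha<\frac{c_1}{K_0},\qquad\text{where}\quad K_0:=L\sqrt{2M(1+c_2)/\sigma}.
\]
Then $\tau:=\beta(c_1-\alpha K_0)/M$ lies in $(0,1)$, and
\begin{equation}\label{eq:Q}
J(z^{k+1})-J^*\le(1-\tau)\bigl(J(z^k)-J^*\bigr)\qquad\text{for all }k\ge0.
\end{equation}
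Moreover, $z^k$ converges R-linearly to a point of $\cZ^*$.
\end{theorem}

\begin{proof}
We have $0<\tau\le c_1/M<1$. Suppose inductively that $z^k\in\cS_0$, and put
\[
V_k:=V(z^k),\qquad s:=\sqrt{\bigl(J(z^k)-J((z^k)^+)\bigr)/c_1},\qquad y:=z^k+\beta r^k\in\cZ.
\]
Lemma~\ref{lem:sweep} and the convexity of $J$ give
\begin{equation}\label{eq:s}
\|r^k\|\le s,\qquad c_1s^2\le V_k\le Ms^2,\qquad V(y)\le V_k-\beta c_1s^2.
\end{equation}

\textbf{Step 1: The next iterate is close to $y$.}
By \eqref{eq:ls}, the vector $(R^k\Gamma_k,\sqrt\delta\,Z^k\Gamma_k)$ is the orthogonal projection of $(r^k,0)$ onto a subspace, so its norm is at most $s$. Nonexpansiveness of $\Proj_\cZ$ and the Cauchy--Schwarz inequality then give
\begin{equation}\label{eq:close}
\|z^{k+1}-y\|\le\alpha\|(Z^k+\beta R^k)\Gamma_k\|\le\alpha\sqrt{\beta^2+\delta^{-1}}\;s\le\alpha\beta\sqrt{1+c_2}\;s.
\end{equation}
This is a variant of the step bounds in \cite{WBL} and \cite[Lemma~5.3]{BLS}.

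\textbf{Step 2: Contraction of the gap.}
If $V_k=0$, then $s=0$ and $z^{k+1}=z^k$. Otherwise, let $x$ be the last point of $[y,z^{k+1}]$ at which $V\le V_k$. The segment $[y,x]$ lies in $\cS_0$, and $V\le Ms^2$ on it. By the mean value theorem, \eqref{eq:slope}, \eqref{eq:s} and \eqref{eq:close},
\[
V(x)\le V(y)+L\sqrt{2M/\sigma}\;s\,\|x-y\|\le V_k-\beta(c_1-\alpha K_0)s^2\le(1-\tau)V_k<V_k.
\]
Hence $x=z^{k+1}$ by \eqref{eq:last}. In both cases \eqref{eq:Q} holds and $z^{k+1}\in\cS_0$, which completes the induction.

\textbf{Step 3: Convergence of the iterates.}
By \eqref{eq:Q}--\eqref{eq:close},
\[
\|z^{k+1}-z^k\|\le\beta\bigl(1+\alpha\sqrt{1+c_2}\bigr)\sqrt{V_0/c_1}\;(1-\tau)^{k/2}.
\]
Summing the geometric series shows that $z^k$ has a limit $z^\infty\in\cZ$ with $\|z^k-z^\infty\|=O((1-\tau)^{k/2})$. By continuity, $V(z^\infty)=0$.
\end{proof}

It remains to match the hypotheses with those of \cite{BLS}. There, $L,\kappa,\sigma$ are constants for which (a)--(c) hold on the set $\cB$ of feasible points within a certain distance of $\cS_0$. That distance depends on a reference step size $\bar\eta$. Such constants also exist by Proposition~\ref{prop:constants}, because $A\cB$ is bounded and so $\cB$ lies in a sublevel set of $J$. The constant $w$ of \cite{BLS} is $b^{-2}$, and the remaining ones are
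\[
K_1=L(1+\sqrt{c_2})\Bigl(1+\frac{2b}\sigma\Bigr),\qquad K_2=L(1+c_2),\qquad
\mu=\frac{2Lb}\sigma+\frac L2+\frac{2b^2}\sigma .
\]
The objective $F$ of \cite{BLS} equals $J$ on $\cZ$ and $+\infty$ elsewhere, and $F^*=J^*$.

\begin{corollary}[{\cite[Theorem~5.10]{BLS}}]\label{cor:BLS}
Let Assumption~\ref{asmp} hold, and let $L,\kappa,\sigma$ satisfy (a)--(c) on a convex set $\cB$ with $\cS_0\subseteq\cB\subseteq\cZ$. Let $0<\eta<\min\{\bar\eta,2/L\}$, $0<\alpha<1$, $0<\beta\le1$ and $\delta^{-1}\le c_2\beta^2$, and suppose that
\begin{equation}\label{eq:BLS}
\alpha<\frac{c_1}{K_1},\qquad \beta<\frac{c_1-\alpha K_1}{K_2},\qquad
\lambda:=\beta(c_1-\alpha K_1-\beta K_2)<\mu.
\end{equation}
Then $F(z^k)\to F^*$ Q-linearly, and $z^k$ converges R-linearly to a point of $\cZ^*$.
\end{corollary}

\begin{proof}
The constants are valid on $\cS_0$. Since $c_1\le1/\eta\le b$,
\[
\frac{2M}\sigma=\frac{2c_1}\sigma+\frac{4b^2}{\sigma^2}\le\Bigl(1+\frac{2b}\sigma\Bigr)^2.
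\]
So $K_0\le K_1$, and Theorem~\ref{thm:main} applies.
\end{proof}

The proof is now complete. The two remarks below concern only the size of the constants.

\begin{remark}
Only the first condition in \eqref{eq:BLS} was used. The factor $1-\tau$ is also no larger than the factor $1-\lambda/\mu$ obtained in \cite{BLS}. Indeed, if $z^0$ is not already optimal, then $\cS_0$ contains a nontrivial segment in a $u$-direction, so $\kappa\le L$. Hence $c_1\le L/2$, $M\le\mu$ and $\tau\ge\lambda/\mu$.
\end{remark}

\begin{remark}
Suppose that $\nabla^2J\preceq LI$ on $\cS_0$, as holds for the constants $L$ constructed here and in \cite{BLS}. Then Theorem~\ref{thm:main} remains true with $K_0=\sqrt{2LM(1+c_2)}$, which multiplies the admissible range of $\alpha$ by $\sqrt{L/\sigma}$. To see this, we use the scalar inequality behind a standard proof of Pinsker's inequality, usually credited to Kemperman \cite{Kemperman}:
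\[
3(t-1)^2\le(2t+4)\,\psi(t),\qquad \psi(t):=t\log t-t+1,\quad t>0.
\]
It holds because the right side minus the left side vanishes at $t=1$ together with its derivative, and has second derivative $4(\log t+1/t-1)\ge0$. For $z\in\cS_0$, put $a:=e^{Az/\gamma}$ and $\bar a:=e^{A\bar z/\gamma}$. Since $\nabla J(\bar z)\perp\cT$, we have $V(z)=\gamma\sum_qa_q\psi(\bar a_q/a_q)$, and $\langle\nabla J(z),h\rangle=\langle a-\bar a,Ah\rangle$ for $h\in\cT$. By the Cauchy--Schwarz inequality,
\[
\langle\nabla J(z),h\rangle^2\le2V(z)\;h^\top\Bigl(\tfrac23\nabla^2J(z)+\tfrac13\nabla^2J(\bar z)\Bigr)h\le2LV(z)\|h\|^2.
\]
This bound can replace \eqref{eq:slope} in Step~2.
\end{remark}

\section{Conclusion and Future Work}

We have reproved the linear convergence theorem of Bao, Li and Sun by treating the extrapolation as a small displacement from a relaxed block sweep. One estimate then gives both the rate and the invariance of the sublevel set, with no smallness condition on $\beta$. The history of the iteration enters only through \eqref{eq:close}, so the proof also covers restarts and changes of memory depth.

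Like the original theorem, ours shows that sufficiently damped extrapolation preserves linear convergence. It does not show that extrapolation improves the rate. Explaining the acceleration observed in \cite{BLS}, and treating problems whose solutions all lie on the relative boundary of $\cZ$, would require further ideas.

\end{document}
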